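\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Existence of Extended Solutions of the Bellman Equation and the Completeness of the Hessian Metric of the Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} H. Wu proved, under compactness and semiconcavity assumptions, that the value function of an optimal control problem is an extended solution of the Bellman equation in the sense of L. I. Rozonoer. We study how far the regularity of the cost can be lowered. For every problem with Lipschitz data, subject to boundedness and coercivity assumptions, and every concave modulus $\omega$ with $\int_0^1\sqrt{\omega(r)}\,dr/r=\infty$, some added state cost with modulus $C\omega$ destroys this property. For translation invariant problems whose Hamiltonian $h$ has power growth, we determine when this bound is attained. The property survives all bounded state costs for which the integral converges if and only if the Hessian of $h$ defines a complete metric on the costate space. The same criterion governs semiconcavity. The bound is also attained by a problem with compact control domain.

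\section{Introduction}

We consider the following problem with free right end point.

\vskip 2mm
\noindent{\bf OCP} {\it Given initial data $(x^0,\tau)\in\R^n\times[t_0,T]$, minimize
\begin{equation}
\int_\tau^TF(x,u,t)\,dt
\end{equation}
over the measurable controls $u(t)\in U\subseteq\R^m$, where
\begin{equation}
\dot x=f(x,u,t),\qquad x(\tau)=x^0 .
\end{equation}}

The infimum is the value function $V(x^0,\tau)$. The Hamiltonian and the Bellman equation are
\begin{gather}
H(x,p,t):=\sup_{u\in U}\{\ip{p}{f(x,u,t)}-F(x,u,t)\},\label{ham}\\
-v_\tau+H(x,-v_x,\tau)=0,\qquad v(x,T)=0.\label{hjb}
\end{gather}
We write $\partial_+v_x$ and $\partial_+v_\tau$ for the Fr\'echet superdifferentials of $v$ in $x$ and in $\tau$ separately. The second is taken one-sidedly at $t_0$ and $T$. The next notion is due to Rozonoer \cite{R}.

\begin{definition}
A continuous function $v$ on $\R^n\times[t_0,T]$ with $v(\cdot,T)=0$ is an extended solution of \eqref{hjb} if for each $(x,\tau)$ there is $p^*$ such that the supremum defining $H(x,p^*,\tau)$ is attained and
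\[
-p^*\in\partial_+v_x(x,\tau),\qquad H(x,p^*,\tau)\in\partial_+v_\tau(x,\tau).
\]
\end{definition}

Rozonoer's first hypothesis was that an extended solution exists exactly when optimal controls exist for all initial data. Wu \cite{Wu} showed that an extended solution does not guarantee optimal controls. He also proved that $V$ is an extended solution if $U$ is compact, the data are Lipschitz, $f$ is continuously differentiable and $F$ is semiconcave in $(x,t)$, uniformly in $u$ \cite[Theorem 2.1]{Wu}. For one particular system he showed that the cost $F=|x|$ makes this conclusion false. Other systems smooth out a rough cost. This raises two questions: how rough a cost can any system tolerate, and which systems tolerate the most?

The answers involve one condition on the cost and one on the Hamiltonian. By a \emph{modulus} we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. Let $C^\omega$ be the class of bounded functions $W$ on $\R^n\times[t_0,T]$ with $|W(x,t)-W(y,s)|\le C\omega(\|x-y\|+|t-s|)$ for some $C$. Let $\mathcal D$ be the union of the classes $C^\omega$ for which
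\begin{equation}\label{D}
\int_0^1\frac{\sqrt{\omega(r)}}{r}\,dr<\infty .
\end{equation}
We denote by $V_W$ the value function of the problem with running cost $F+W$.

\begin{definition}
For a convex function $h:\R^n\to\R$ put
\begin{gather*}
\delta(a,b):=\max\{\ip{b-a}{w-v}^{1/2}\mid v\in\partial h(a),\ w\in\partial h(b)\},\\
d_h(a,b):=\inf\Big\{\sum_{i=0}^{N-1}\delta(a_i,a_{i+1})\ \Big|\ N\ge1,\ a_0=a,\ a_N=b\Big\}.
\end{gather*}
We call the pseudometric $d_h$ the Hessian distance of $h$.
\end{definition}

If $h\in C^2$ and $D^2h>0$, then $d_h$ is the distance of the Riemannian metric $D^2h$. We say that {\bf OCP} is \emph{translation invariant} if $f$ and $F$ depend only on $u$, so that $H=h(p)$. We say that $h$ has \emph{power growth} if
\begin{equation}\label{growth}
C^{-1}\|p\|^{b_1}-C\le h(p)\le C(1+\|p\|^{b_2})\qquad\text{with }1<b_1\le b_2 .
\end{equation}

The smoothing effect of convexity has been studied before. Sinestrari \cite{S} (see also \cite[Section 5.3]{CS}) proved that Lipschitz viscosity solutions are locally semiconcave if $H$ is locally Lipschitz and strictly convex in $p$. Cannarsa and Cardaliaguet \cite{CC} obtained semiconcavity for a class of eikonal equations with H\"older coefficients. In \cite{CC2} they showed that there is no Lipschitz estimate independent of the regularity of the coefficients. Dini conditions are familiar in the regularity theory of minimizers \cite{DLM,Te}. The one in \cite{DLM} couples the data with a modulus of uniform convexity, and \eqref{D} corresponds to a quadratic modulus of convexity. So the sufficiency of \eqref{D} under uniform convexity is to be expected. On the negative side, Gratwick and Preiss \cite{GP} constructed a continuous Lagrangian with a nondifferentiable minimizer by penalizing the distance to an oscillating curve, and we borrow this idea. To our knowledge, neither an obstruction valid for every system nor a characterization of the Hamiltonians which attain it has been given before.

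The paper is arranged as follows. Section 2 contains the standing assumptions and the basic properties of $d_h$. In Section 3 we start from any problem with Lipschitz data satisfying these assumptions. We construct a state cost $W$ for which $V_W$ has no supergradient at a prescribed point. It can be taken in any class $C^\omega$ violating \eqref{D}, and it can be taken in $\mathcal D$ if the Hessian distance at that point is not a complete metric (Theorem \ref{neg}).

Section 4 contains the converses. Under \eqref{D}, a locally Lipschitz value function is an extended solution if the Hessian distances separate points (Theorem \ref{pos}). For translation invariant problems with power growth, $V_W$ is an extended solution for all $W\in\mathcal D$ if and only if $d_h$ is a complete metric (Theorem \ref{crit}). Examples show that this can fail for a real analytic Tonelli Lagrangian, and that \eqref{D} is the exact condition for a certain problem with $U=[-1,1]$. Section 5 gives the conclusions.

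\section{On the extended solution and the Hessian distance}

\subsection{On the value function}

The data will satisfy the following assumptions.
\begin{description}
\item[(A1)] $U$ is closed and nonempty. The functions $f$ and $F$ are continuous, and are bounded when $u$ is restricted to a bounded set. For each $R$, the set of those $u\in U$ for which $F(x,u,t)\le R(1+\|f(x,u,t)\|)$ at some $(x,t)$ is bounded.
\item[(A2)] There are $K>0$ and a modulus $\omega$ such that, for all $u\in U$ and with $r=\|x-y\|+|t-s|$,
\[
\|f(x,u,t)-f(y,u,s)\|\le Kr,\qquad |F(x,u,t)-F(y,u,s)|\le K\omega(r).
\]
\end{description}
We speak of \emph{Lipschitz data} if $\omega(r)=r$. For compact $U$, (A1) says that the data are bounded and continuous. It also covers $U=\R^n$, $f=u$, with a continuous superlinear cost $F(u)$. Adding some $W\in C^{\omega'}$ to $F$ preserves both assumptions, with the modulus $\omega+\omega'$. A control is admissible if $f(0,u(t),t)$ is integrable.

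We record some standard consequences. For $\|p\|\le R$ the supremum in \eqref{ham} is attained, and all maximizers lie in a compact set $U_R\subseteq U$. The subdifferential $\partial_pH(x,p,t)$ is the convex hull of the velocities of the maximizers (cf.\ \cite[Lemma 4.2]{Wu}). Both $H$ and $\partial_pH$ are bounded for $\|p\|\le R$, and
\begin{equation}\label{Hmod}
|H(x,p,t)-H(y,p,s)|\le K\|p\|r+K\omega(r).
\end{equation}
For every $R$ there is $C_R$ with $F\ge R\|f\|-C_R$. Hence all trajectories of cost at most $M$ satisfy
\begin{equation}\label{equi}
\|x(t)-x(s)\|\le\mu(|t-s|),
\end{equation}
where $\mu$ is nondecreasing, $\mu(0+)=0$, and $\mu$ depends only on $M$ and the data. The function $V$ is bounded and obeys the dynamic programming principle. By Gronwall's inequality and \eqref{equi}, it is continuous.

We use the relaxation theorem \cite{Wa} in the following form. If $U'\subseteq U$ is compact and $(\dot\gamma(t),\ell(t))\in{\rm co}\{(f,F)(\gamma(t),u,t)\mid u\in U'\}$ a.e.\ on $[s,s']$, then $\gamma$ is a uniform limit of trajectories starting at $\gamma(s)$ whose costs tend to $\int_s^{s'}\ell\,dt$. Consequently, if $p(\cdot)$ is bounded and measurable and $\dot\gamma\in\partial_pH(\gamma,p,t)$ a.e., then
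\begin{equation}\label{relax}
V(\gamma(s),s)-V(\gamma(s'),s')\le\int_s^{s'}\big[\ip p{\dot\gamma}-H(\gamma,p,t)\big]\,dt .
\end{equation}

The next proposition is an instance of the Barron--Jensen characterization of the value function \cite{BJ}.

\begin{proposition}\label{uniq}
Assume (A1)--(A2) and let $U$ be compact. Then every extended solution equals $V$.
\end{proposition}

\begin{proof}
We use the monotonicity theorems of \cite[Ch.~4, Section 6]{CLSW}. Let $G$ be a bounded upper semicontinuous multifunction with nonempty compact convex values, and let $\varphi$ be continuous on an open set $\Omega$. Suppose that $\min_{w\in G(\xi)}\ip\pi w\le0$ for all subgradients $\pi$ of $\varphi$ at all $\xi\in\Omega$. Then from each point there starts a trajectory of $G$ along which $\varphi$ does not exceed its initial value, as long as it stays in $\Omega$. If $G$ is Lipschitz and the inequality holds with $\max$ in place of $\min$, then all trajectories have this property.

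Let $v$ be an extended solution and let $(\pi,q)$ be a subgradient of $v$ at an interior point. A subgradient and a supergradient at the same point coincide, so $\pi=-p^*$ and $q=H(x,p^*,\tau)$. That is,
\[
\min_{u\in U}\{q+\ip\pi{f(x,u,\tau)}+F(x,u,\tau)\}=0 .
\]
Take $\varphi(x,t,z)=v(x,t)+z$. The first theorem, with $G={\rm co}\{(f,1,F)\mid u\in U\}$, and relaxation give $v\ge V$. By sup-convolution choose $\widetilde F$, Lipschitz in $(x,t)$ uniformly in $u$, with $F\le\widetilde F\le F+\eps$. The second theorem, with $G=-{\rm co}\{(f,1,\widetilde F)\mid u\in U\}$, gives $v\le V+\eps(T-t_0)$.
\end{proof}

\subsection{On the Hessian distance}

Let $h:\R^n\to\R$ be convex and $g(\xi)=h(a+\xi(b-a))$. Regard $g''$ as a measure. For the subsegment corresponding to a closed interval $I$ we have
\begin{equation}\label{seg}
\delta^2=|I|\,g''(I).
\end{equation}
In particular $d_h$ does not change when an affine function is added to $h$.

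\begin{lemma}\label{dist}
The pseudometric $d_h$ is continuous, and the following hold.
\begin{description}
\item[(a)] If $d_h$ is a metric, it induces the Euclidean topology and $h$ is strictly convex.
\item[(b)] If $d_h$ is a complete metric, every $d_h$-bounded set is bounded.
\item[(c)] If $d_h$ is not a complete metric, there is a sequence $(a_i)$ with $a_0=0$ and $\sum\delta(a_i,a_{i+1})<\infty$ which does not converge in $\R^n$. It can be chosen bounded if $d_h$ is not a metric.
\end{description}
\end{lemma}

\begin{proof}
On bounded sets $\delta(a,b)\le C\|a-b\|^{1/2}$, so $d_h$ is continuous. By \eqref{seg}, a polygonal chain from $a$ can be cut off where it first meets a sphere centered at $a$ without increasing its cost.

(a) The function $d_h(a,\cdot)$ has a positive minimum on each such sphere. By the cutting argument, this minimum is a lower bound outside the sphere as well. If $h$ were affine on a segment, $\delta$ would vanish on its inner subsegments.

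(b) By \eqref{seg} and the Cauchy--Schwarz inequality, subdividing a segment at points which are not atoms of $g''$ does not increase the cost. So chains may be taken with arbitrarily small steps, and approximate midpoints exist. Thus $(\R^n,d_h)$ is a complete, locally compact length space. Its closed balls are compact by the Hopf--Rinow theorem \cite[Sections 2.4--2.5]{BBI}.

(c) Suppose that $d_h(a,b)=0$ with $a\ne b$. For each $j$ there is a chain of cost less than $2^{-j}$ from $a$ to the sphere of radius $\|b-a\|$ about $a$, lying in the closed ball. Run through these chains there and back, one after another. If instead $d_h$ is an incomplete metric, take a nonconvergent sequence with summable consecutive distances and join its terms by almost shortest chains. In both cases put $0$ in front.
\end{proof}

\begin{remark}\label{compute}
If $h\in C^2$ and $D^2h>0$, then $\delta(a,b)$ is at least the Riemannian length of $[a,b]$, and the cost of a fine subdivision tends to this length. So $d_h$ is the Riemannian distance. If $n=1$, then for every convex $h$
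\[
d_h(a,b)=\int_a^b\sqrt{h''(p)}\,dp\qquad(a<b),
\]
where $h''$ is the second derivative which exists almost everywhere. Here ``$\ge$'' is the Cauchy--Schwarz inequality. For ``$\le$'', take partitions with mesh tending to zero. The step functions equal to $\delta/|I|$ on each interval $I$ are bounded in $L^2$ and converge a.e.\ to $\sqrt{h''}$, so they converge in $L^1$.
\end{remark}

We will also use the following fact \cite[Theorems 25.5, 26.1, 26.3]{Ro}. If $h$ is strictly convex, its conjugate $L=h^*$ is of class $C^1$ on the interior of its domain, and this interior is the range of $\partial h$.

\section{On the nonexistence of extended solutions}

\subsection{Some Preparations}

We will force the costate to run along a nonconvergent polygonal path as $t\downarrow\tau$. Since the Hamiltonian may have corners, the speed on each side of the path must be adapted to it.

\begin{lemma}\label{rep}
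Let $g:\R\to\R$ be convex and $D>g''([0,1])^{1/2}$. There are $\kappa\in(0,1)$ and an increasing $4$-Lipschitz bijection $\sigma$ of $[0,1]$ with the following property. If $m<m'$, $\xi=\sigma(m)$, $\xi'=\sigma(m')$ and $l=\xi'-\xi$, then
\begin{equation}\label{second}
g(\xi)-g(\xi')+\kappa^{-1}\big(g(\xi'+\kappa l)-g(\xi')\big)\le32D^2(m'-m)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\kappa$ so that the restriction $\nu$ of $g''$ to $[0,1+\kappa]$ has mass at most $D^2$. Its uncentered Hardy--Littlewood maximal function $\nu^*$ satisfies $|\{\nu^*>y\}|\le2D^2/y$. Hence
\[
\int_0^1\sqrt{\nu^*}\le\int_0^\infty\min\{1,2D^2y^{-2}\}\,dy\le3D .
\]
Put $S(\xi)=\int_0^\xi(D+\sqrt{\nu^*})$, so that $S(1)\le4D$. Let $\sigma$ be the inverse of $S/S(1)$, which is $4$-Lipschitz. Let $J=[\xi,\xi'+\kappa l]$. On $[\xi,\xi']$ we have $\nu^*\ge\nu(J)/(2l)$, and so
\[
4D(m'-m)\ge S(\xi')-S(\xi)\ge\big(l\,\nu(J)/2\big)^{1/2}.
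\]
By convexity, the left side of \eqref{second} is at most $l\,\nu(J)$.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{neg}
Let {\bf OCP} satisfy (A1)--(A2) with Lipschitz data. Fix $(x^0,\tau)$ with $\tau<T$, and put $h=H(x^0,\cdot,\tau)$.
\begin{description}
\item[(a)] For every modulus $\omega$ violating \eqref{D} there is $W\in C^\omega$ such that $\partial_+(V_W)_x(x^0,\tau)=\emptyset$.
\item[(b)] If $d_h$ is not a complete metric, the same is true for some $W\in\mathcal D$.
\end{description}
Thus $V_W$ is not an extended solution. If $U$ is compact, the perturbed Bellman equation has no extended solution at all.
\end{theorem}

\begin{proof}
The last assertion follows from the others and Proposition \ref{uniq}. We translate so that $(x^0,\tau)=(0,0)$.

\emph{Step 1. Constants.} In case (a), let $(a_i)_{i\ge0}$ alternate between $a_0=0$ and a unit vector, and put $\omega_0=\omega$. In case (b), take $(a_i)$ from Lemma \ref{dist}(c) and put $\omega_0(r)=r^{1/4}$. A modulus $\omega\ge\omega_0$ will then be defined in Step 2. In both cases $(a_i)$ does not converge, and $\omega_0(r)/r\to\infty$ as $r\downarrow0$.

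Let $e_i=a_{i+1}-a_i$ and $D_i=\delta(a_i,a_{i+1})+2^{-i}$. Lemma \ref{rep}, applied to $g(\xi)=h(a_i+\xi e_i)$ and $D_i$, gives $\kappa_i$ and $\sigma_i$. Choose $1\le C_0\le C_1\le\cdots$ such that $C_i$ bounds
\[
\|p\|,\quad\|v\|,\quad|\ip pv-H(x,p,t)|,\quad H(x,q,t)-H(x,p,t)-\ip{q-p}v
\]
for all $(x,t)$, all $p,q\in{\rm co}\{a_0,\dots,a_{i+1}\}$ and all $v\in\partial_pH(x,p,t)$. Put $K_i=48KC_i^2/\kappa_i$. Let $\mu$ be as in \eqref{equi} for $M=C_0T+2$.

\emph{Step 2. The costate.} We choose times $T=\beta_0>\alpha_0>\beta_1>\alpha_1>\cdots$ and radii $r_0>r_1>\cdots>0$ inductively. Given $\beta_i$, take $r_i$ so small that
\begin{equation}\label{rcond}
\begin{gathered}
r_i\le\min\{C_i^{-1},\beta_i^2\},\qquad 2C_ir_i\le\int_0^{\beta_i}\omega_0(t^2)\,dt,\\
KC_ir\le\omega_0(r)\quad\text{for }r\le2r_i .
\end{gathered}
\end{equation}
Then take $\alpha_i\le\min\{1/4,\beta_i/2,K_i^{-2}\}$ so small that
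\begin{equation}\label{acond}
C_i\alpha_i\le2^{-i-3}r_i,\qquad\mu(\alpha_i)+\alpha_i^2\le r_i/2,\qquad4\|e_i\|\alpha_i^{3/4}\le D_i .
\end{equation}

Write $\theta(t)=\omega(t^2)^{1/2}$. Call a time $t$ \emph{good} if $\theta(t)\ge t^{1/4}$, and let $\chi$ be the indicator function of the good times. We need $\beta_{i+1}\in(0,\alpha_i)$ and a nonincreasing Lipschitz function $m_i$ such that
\begin{equation}\label{speed}
m_i=1\ \text{on }(0,\beta_{i+1}],\qquad m_i=0\ \text{on }[\alpha_i,T],\qquad|\dot m_i(t)|\le\frac{\theta(t)\chi(t)}{D_it}.
\end{equation}

In case (a) the integral of $\theta(t)/t$ diverges at $0$, while the times which are not good contribute a finite amount. So we integrate the bound in \eqref{speed} backward from $\alpha_i$ until the value $1$ is reached.

In case (b) we take $\beta_{i+1}=\alpha_i^2$, and $m_i(t)=\log(\alpha_i/t)/\log(1/\alpha_i)$ on $[\beta_{i+1},\alpha_i]$. When all the $\alpha_i$ have been chosen, we define
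\[
\omega(r)=r^{1/4}+\sum_i\frac{D_i^2}{\log^2(1/\alpha_i)}\min\{1,r/\alpha_i^4\}.
\]
Every time is then good, and \eqref{speed} holds. Taking square roots term by term shows that the integral in \eqref{D} is at most $8+6\sum D_i<\infty$.

Now set $p(t)=0$ on $[\alpha_0,T]$ and
\[
p(t)=a_i+\sigma_i(m_i(t))\,e_i\qquad\text{on }[\alpha_{i+1},\alpha_i].
\]
Then $p$ is locally Lipschitz on $(0,T]$ and equals $a_i$ on $[\alpha_i,\beta_i]$. By \eqref{speed} and the last condition in \eqref{acond},
\begin{equation}\label{pdot}
t^2\|\dot p(t)\|\le\omega(t^2)\qquad\text{a.e.}
\end{equation}

\emph{Step 3. The curve and the cost.} Let $\Gamma=C_i$ on $(\alpha_{i+1},\alpha_i]$ and $\Gamma=C_0$ on $(\alpha_0,T]$. By \eqref{rcond} and \eqref{acond},
\begin{equation}\label{Gam}
\int_0^{\alpha_i}\Gamma\,dt\le r_i/4,\qquad\Gamma\in L^2(0,T).
\end{equation}
The multifunction $\partial_pH(x,p(t),t)$ is upper semicontinuous for $t>0$. Its values are nonempty, compact, convex and bounded by the integrable function $\Gamma$. By the existence theorem for such inclusions \cite[Section 5]{De}, there is $\gamma$ with
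\[
\dot\gamma\in\partial_pH(\gamma,p(t),t)\quad\text{a.e.\ on }[0,T],\qquad\gamma(0)=0 .
\]
For $t<0$ put $\gamma(t)=tv_0$ with some $v_0\in\partial h(0)$. Let $r_*=M+\mu(T)$, and define
\begin{equation}\label{W}
W(x,t)=\psi(\|x-\gamma(t)\|),
\end{equation}
where $\psi(r)=202\,\omega(r)+Kr$ for $r\le r_*$, and $\psi(r)=\psi(r_*)$ for $r\ge r_*$. The function $\psi$ is a bounded modulus, and $\psi\le C\omega$. If $(a_i)$ is bounded, then $\gamma$ is Lipschitz and $W\in C^\omega$. In any case $\gamma$ is $\frac12$-H\"older by \eqref{Gam}, so $W$ has modulus $C\omega(\sqrt r)$. Hence $W\in\mathcal D$ in case (b).

Put $\ell(t)=\ip{p}{\dot\gamma}-H(\gamma,p,t)$ and $c=\int_0^T\ell\,dt$, so that $c\le M-1$. Since $W$ vanishes along $\gamma$, inequality \eqref{relax} on $[s,T]$ and the limit $s\downarrow0$ give
\begin{equation}\label{upper}
V_W(0,0)\le c .
\end{equation}

\emph{Step 4. An estimate of the excess.} For $q\in\R^n$ let
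\[
\mathcal E(q,t)=H(\gamma(t),q,t)-H(\gamma(t),p(t),t)-\ip{q-p(t)}{\dot\gamma(t)}\ge0 .
\]
We claim that
\begin{equation}\label{excess}
\int_s^{s'}\mathcal E(p(s'),t)\,dt\le198\int_s^{s'}\omega(t^2)\,dt\qquad(0\le s<s'\le T).
\end{equation}
Let $t'$ be the largest good time in $(0,s']\cap\bigcup_i[\beta_{i+1},\alpha_i]$, say $t'\in[\beta_{i+1},\alpha_i]$. The costate is constant on $[t',s']$, so the integrand on the left vanishes there. We may therefore assume that $s<s'=t'$.

For $t\le t'$ we have $\|\gamma(t)\|\le C_it'+r_{i+1}\le2C_it'$. By \eqref{Hmod},
\[
|H(\gamma(t),a_i+\xi e_i,t)-h(a_i+\xi e_i)|\le12KC_i^2t'\qquad(0\le\xi\le2).
\]
Let $t\in[\alpha_{i+1},t']$, $m=m_i(t')$ and $m'=m_i(t)$. If $m=m'$, then $\mathcal E(p(t'),t)=0$. Otherwise use the notation of Lemma \ref{rep}, and put $g_t(\xi)=H(\gamma(t),a_i+\xi e_i,t)$. The number $\ip{e_i}{\dot\gamma(t)}$ is a subgradient of $g_t$ at $\xi'$, so it is at most the difference quotient of $g_t$ over $[\xi',\xi'+\kappa_il]$. Thus $\mathcal E(p(t'),t)$ is at most the left side of \eqref{second} with $g_t$ in place of $g$. Replacing $g_t$ by $g$ costs at most $K_it'\le\sqrt{t'}\le\theta(t')^2$. By \eqref{second} and \eqref{speed},
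\[
\mathcal E(p(t'),t)\le\theta(t')^2\big(32\log^2(t'/t)+1\big)\qquad\text{for a.e.\ }t\in[\alpha_{i+1},t'].
\]
The mean of $\log^2(t'/t)$ over $[s,t']$ is at most $2$. So these times contribute at most $65\,\theta(t')^2(t'-s)$.

If $s<\alpha_{i+1}$, then $t'-s\ge t'/2$. By \eqref{Gam}, the remaining times then contribute at most $r_{i+1}\le t'^2\le\theta(t')^2(t'-s)$. Finally, concavity gives $\omega(t^2)\ge\theta(t')^2(t/t')^2$ for $t\le t'$. Hence $\int_s^{t'}\omega(t^2)\,dt\ge\theta(t')^2(t'-s)/3$, and \eqref{excess} follows.

\emph{Step 5. The lower bound.} We show that
\begin{equation}\label{lower}
V_W(y_0,0)\ge c-\ip{a_i}{y_0}\qquad\text{whenever }\|y_0\|=r_i .
\end{equation}
Let $(x,u)$ be an admissible pair starting from $(y_0,0)$. Since $W\ge0$ and $C_ir_i\le1$, we may assume that $\int_0^TF\,dt\le M$. Put $y=x-\gamma$. By \eqref{equi}, \eqref{acond} and \eqref{Gam}, we have $\|y\|\le r_*$ on $[0,T]$ and
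\begin{equation}\label{ybound}
\|y(t)\|\le2r_j\quad(t\le\alpha_j,\ j\le i),\qquad\|y(t)\|>t^2\quad(t\le\alpha_i).
\end{equation}

Let $O=\{t\in[0,T]\mid\|y(t)\|>t^2\}$. Its component containing $0$ has right end point $s_1>\alpha_i$. Set $q(t)=p(t)$ outside $O$, and $q(t)=p(s')$ on a component of $O$ with right end point $s'$. Then $q=0$ on $[\alpha_0,T]$. Also $\|q\|\le C_j$ on $[\alpha_{j+1},\alpha_j]$ for $j<i$, and $\|q\|\le C_i$ on $[0,\alpha_i]$. So \eqref{rcond} and \eqref{ybound} give $K\|q\|\|y\|\le\omega(\|y\|)$ throughout. From $F\ge\ip q{\dot x}-H(x,q,t)$ and \eqref{Hmod} we obtain
\begin{equation}\label{point}
F+W-\ell\ge\ip q{\dot y}-\mathcal E(q,t)+201\,\omega(\|y\|)\qquad\text{a.e.}
\end{equation}

On $[s_1,T]$ consider the integrable function $\Phi=F+W-\ell-\frac d{dt}\ip py$. Outside $O$ we have $\mathcal E(q,t)=0$, and $\|\dot p\|\|y\|\le\omega(\|y\|)$ by \eqref{pdot} and concavity. So $\Phi\ge0$ a.e.\ there. On a component of $O$ with end points $s_1\le s<s'$ we have $\|y(s)\|=s^2$. Hence
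\[
\int_s^{s'}\Phi\,dt\ge-s^2\|p(s')-p(s)\|-\int_s^{s'}\mathcal E(p(s'),t)\,dt+201\int_s^{s'}\omega(t^2)\,dt\ge0
\]
by \eqref{pdot} and \eqref{excess}. As $p(T)=0$, it follows that
\[
\int_{s_1}^T(F+W-\ell)\,dt\ge-\ip{p(s_1)}{y(s_1)} .
\]
Add the integral of \eqref{point} over $[0,s_1]$ and use \eqref{excess} again. This gives
\[
\int_0^T(F+W)\,dt\ge c-\ip{p(s_1)}{y_0}+\int_0^{s_1}\omega(t^2)\,dt .
\]
If $s_1\le\beta_i$, then $p(s_1)=a_i$. If $s_1>\beta_i$, the last integral is at least $2C_ir_i\ge\|p(s_1)-a_i\|r_i$. This proves \eqref{lower}.

Suppose now that $-p^*\in\partial_+(V_W)_x(0,0)$. By \eqref{upper} and \eqref{lower}, $\ip{p^*-a_i}{y_0}\le o(r_i)$ uniformly for $\|y_0\|=r_i$. Thus $a_i\to p^*$, a contradiction.
\end{proof}

The obstruction is not merely a loss of Lipschitz continuity.

\begin{proposition}\label{lip}
Let the problem in Theorem \ref{neg} be translation invariant, with $h$ strictly convex. Then $V_W$ can be taken Lipschitz in case (a), and also in case (b) if $d_h$ is not a metric.
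\end{proposition}

\begin{proof}
In these cases we take $(a_i)$ bounded. Then $\dot\gamma$ lies in a compact subset $Z$ of the interior of the domain of $L=h^*$. Hence there is $\eta>0$ with $h(p)-\ip pz\ge2\eta\|p\|-C$ for all $z\in Z$. Fix $A>2\sup\psi/\eta$. If $\|p-p_0\|\le A$, $v\in\partial h(p)$ and $z\in Z$, then
\begin{equation}\label{trans}
\ip{p_0}{v-z}\ge h(p)-h(p-p_0)-\ip{p_0}z\ge\eta\|p_0\|,
\end{equation}
provided that $\|p_0\|\ge R$, where $R>A$ is a sufficiently large constant.

Approximate $\psi$ uniformly by $C^1$ functions $\psi_j$ such that $0\le\psi_j'\le\psi'$ and $\psi_j'$ has compact support in $(0,\infty)$. Define $W_j$ by \eqref{W} with $\psi_j$. For given initial data $(x^1,\tau_1)$, let $x(\cdot)$ minimize $\int_{\tau_1}^T(L(\dot x)+W_j(x,t))\,dt$. A minimizer exists by Tonelli's theorem. The first order condition for the sum of a convex and a differentiable functional reads
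\[
\dot x\in\partial h(\pi(t))\quad\text{a.e.},\qquad\pi(t):=-\int_t^T\nabla_xW_j(x(s),s)\,ds .
\]
The minimum equals $V_{W_j}(x^1,\tau_1)$, by \eqref{relax} and the inequality $F(u)\ge L(f(u))$.

Suppose that $p_0=\pi(s)$ has norm at least $R$. Since $\pi(T)=0$, there is a first time $s'>s$ with $\|\pi(s')-p_0\|=A$. By \eqref{trans}, the function $\zeta=\ip{p_0}{x-\gamma}/\|p_0\|$ satisfies $\dot\zeta\ge\eta$ on $[s,s']$. As $\psi'$ is nonincreasing,
\[
A\le\int_s^{s'}\psi'(|\zeta(t)|)\,dt\le2\sup\psi/\eta,
\]
a contradiction. So $\|\pi\|\le R$.

Translating the minimizer by $z$ gives $V_{W_j}(x^1+z,\tau_1)\le V_{W_j}(x^1,\tau_1)+R\|z\|+o(\|z\|)$. Hence $V_{W_j}$, and in the limit $V_W$, is $R$-Lipschitz in $x$. Lipschitz continuity in time follows from dynamic programming. One inequality uses a constant control, and the other uses $F\ge R\|f\|-C_R$.
\end{proof}

\section{On the existence of extended solutions}

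\subsection{Some Preparations}

At each time scale, the approximate costates of an optimal trajectory form a convex set on which $h$ is nearly affine. Such a set may have a large Hessian diameter, so we compare centroids and keep track of volumes. Sets of this kind are the sections used in the theory of the Monge--Amp\`ere equation \cite{Gu}. We write $|P|$ for the volume of a convex body $P$ and $z_P$ for its centroid.

\begin{lemma}\label{cent}
Let $Q\subseteq P$ be convex bodies. Let $g$ differ from $h$ by an affine function, and assume that $0\le g\le\eps$ on $P$. Then
\[
d_h(z_P,z_Q)\le\sqrt{8\eps}\,\log_2\big(4n|P|/|Q|\big).
\]
\end{lemma}

\begin{proof}
Parametrize by $[0,1]$ a chord of $P$ through both centroids, and let $\xi$ be the parameter of $z_Q$. Let $l$ be an affine function which vanishes at the initial point of the chord, is nonnegative on $P$, and has maximum $1$ on $P$. The mean of $l$ over $Q$ is $l(z_Q)\le\xi$. So $l\le2\xi$ on at least half of $Q$.

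For $0<y<1$, shrink $P$ by the factor $1-y$ toward a maximum point of $l$. The image lies in $\{l\ge y\}$. Hence $|P\cap\{l\le y\}|\le ny|P|$ for all $y>0$, and therefore $\xi\ge\rho:=|Q|/(4n|P|)$. The same argument applies to the other end of the chord, and to $z_P$. So both parameters lie in $[\rho,1-\rho]$.

Along the chord, the one-sided slopes of $g$ at $\xi$ are at most $\eps/\min\{\xi,1-\xi\}$ in absolute value. By \eqref{seg}, $\delta^2\le2\eps$ for every subinterval of $[2^{-j-1},2^{-j}]$, $j\ge1$, or of its mirror image. At most $2\log_2(1/\rho)$ such intervals cover $[\rho,1-\rho]$.
\end{proof}

\begin{lemma}\label{key}
Let $A\ge1$. For $k\ge0$ let $B_k$ be the closed ball of radius $R_k>0$ about $0$, and let $\eps_k>0$. Assume that
\[
R_k\le R_{k+1}\le AR_k,\qquad\eps_{k+1}\le\eps_k\le A\eps_{k+1}.
\]
Let $g_k$ differ from $h$ by affine functions. Assume that $g_0\le4A\eps_0$ on $B_0$ and
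\begin{equation}\label{gk}
g_k\ge0\ \text{ and }\ g_{k+1}\le2g_k\ \text{ on }B_k,\qquad\min_{B_k}g_k\le\eps_k .
\end{equation}
Then there are $q_k\in B_k$ with $q_0=0$, $g_k(q_k)\le4A\eps_k$ and
\begin{equation}\label{tail}
\sum_{j\ge k}d_h(q_j,q_{j+1})\le C(n,A)\Big(k\sqrt{\eps_k}+\sum_{j\ge k}\sqrt{\eps_j}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $q_k$ be the centroid of the convex body $P_k=\{p\in B_k\mid g_k(p)\le4A\eps_k\}$. Note that $P_0=B_0$. Let $Q_k$ be obtained by shrinking $P_k$ by the factor $1/(4A)$ toward a minimum point of $g_k$ on $B_k$. On $Q_k$ we have $g_k\le2\eps_k$, hence $g_{k+1}\le4A\eps_{k+1}$. Thus $Q_k\subseteq P_k\cap P_{k+1}$. Two applications of Lemma \ref{cent} give $d_h(q_k,q_{k+1})\le\sqrt{32A\eps_k}\,N_k$, where
\[
N_k=2\log_2\big(4n(4A)^n\big)+\log_2\big(|P_{k+1}|/|P_k|\big)>0 .
\]
A single $N_k$ may be large. But the sum telescopes and $|P_{k+1}|\le A^{n(k+1)}|P_0|$, so $N_0+\dots+N_k\le C(k+1)$. Since $\eps_k$ is nonincreasing, summation by parts gives \eqref{tail}.
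\end{proof}

\begin{proposition}\label{super}
Assume (A1)--(A2), with $\omega$ satisfying \eqref{D}. Let $\tau<T$ and $h=H(x^0,\cdot,\tau)$. Assume one of the following.
\begin{description}
\item[(L)] $V$ is locally Lipschitz on $\R^n\times[t_0,T)$, and $d_h$ is a metric.
\item[(P)] The problem is a translation invariant one with an added cost $W\in C^\omega$, $h$ has power growth, and $d_h$ is a complete metric.
\end{description}
Then there is $p^*$ such that
\begin{equation}\label{taylor}
V(x^0+z,\tau+s)\le V(x^0,\tau)-\ip{p^*}z+h(p^*)s+o(\|z\|+|s|).
\end{equation}
For a translation invariant problem with an added cost $W$, in either case, $p^*$ is bounded and the remainder is uniform as $(x^0,\tau)$ ranges over a compact subset of $\R^n\times[t_0,T)$.
\end{proposition}

\begin{proof}
Translate so that $(x^0,\tau)=(0,0)$, and put $L=h^*$.

\emph{Step 1. A lower estimate.} By \eqref{equi}, some minimizing sequence of trajectories from $(0,0)$ converges uniformly to a curve $\gamma$. By dynamic programming, their costs on $[s,t]$ tend to $V(\gamma(s),s)-V(\gamma(t),t)$. Hence, for every $p$,
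\begin{equation}\label{low}
V(\gamma(s),s)-V(\gamma(t),t)\ge\ip p{\gamma(t)-\gamma(s)}-\int_s^tH(\gamma(\xi),p,\xi)\,d\xi .
\end{equation}
Take $s=0$ and $p$ in the direction of $\gamma(t)$. In case (L), let $\|p\|$ exceed the local Lipschitz constant of $V$ by $1$. In case (P), let $\|p\|=t^{-1/b_2}$. We get
\begin{equation}\label{hold}
\|\gamma(t)\|\le Ct^\lambda\qquad(0\le t\le T/2),
\end{equation}
with $\lambda=1$ and $\lambda=1/b_2$ respectively.

\emph{Step 2. An upper estimate.} Let $(z,s)$ and $(z',s')$ lie within distance $r$ of $(0,0)$, where $r$ is bounded and $s<s'\le T/2$. Put $w=(z'-z)/(s'-s)$. We claim that, for some $p$,
\begin{equation}\label{up}
\frac{V(z,s)-V(z',s')}{s'-s}\le\ip pw-h(p)+C\omega(r)\le L(w)+C\omega(r),
\end{equation}
where $\|p\|\le C$ in case (L) and $\|p\|\le C(1+\|w\|)^{1/(b_1-1)}$ in case (P).

In case (L), dynamic programming and \eqref{Hmod} give $V_t\ge H(x,-V_x,t)\ge h(-V_x)-C\omega(r)$ at the points of differentiability near the segment joining the two points. Integrate this along almost every nearby spatial translate of the segment. Apply Jensen's inequality, with $p$ the mean of $-V_x$, and pass to the limit.

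In case (P), take $p\in\partial L(w)$ and apply \eqref{relax} to the segment. The bound on $p$ follows from $h(p)\le h(0)+\ip pw$ and \eqref{growth}.

\emph{Step 3. Convergence of the approximate costates.} Put
\[
s_k=2^{-k-1}T,\qquad v_k=\frac{\gamma(s_k)}{s_k},\qquad c_k=\frac{V(0,0)-V(\gamma(s_k),s_k)}{s_k}.
\]
Let $R_k=R_0$ in case (L) and $R_k=2^{k/(b_1-1)}R_0$ in case (P). Let $\rho_k=C'\omega(s_k^\lambda)$. Choose first $R_0$ and then $C'$ large. By \eqref{hold} and \eqref{up}, there is $p_k\in B_k$ with
\[
c_k\le\ip{p_k}{v_k}-h(p_k)+\rho_k .
\]
Moreover $|H(\gamma(t),p,t)-h(p)|\le\rho_k$ for $t\le s_k$ and $p\in B_k$. In case (P) this holds because the difference does not depend on $p$. Define
\[
g_k(p)=h(p)-\ip p{v_k}+c_k+2\rho_k,\qquad\eps_k=3\rho_k .
\]
Then $g_k(p_k)\le\eps_k$. For $p\in B_k$, inequality \eqref{low} on $[0,s_k]$ gives $g_k(p)\ge\rho_k$. On $[s_{k+1},s_k]$ it gives
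\[
2g_k(p)-g_{k+1}(p)\ge3\rho_k-2\rho_{k+1}\ge0 .
\]
So \eqref{gk} holds, and the other hypotheses of Lemma \ref{key} hold for large $A$.

By \eqref{D}, the nonincreasing sequence $\sqrt{\eps_k}$ is summable. Hence the right side of \eqref{tail} tends to $0$, and $(q_k)$ is a Cauchy sequence for $d_h$. In case (L) it is bounded, and in case (P) the metric is complete. By Lemma \ref{dist}(a), it converges in $\R^n$ to some $p^*$.

\emph{Step 4. The supergradient.} By \eqref{low} and $g_k(q_k)\to0$,
\[
\ip p{v_k}-h(p)-o(1)\le c_k\le\ip{q_k}{v_k}-h(q_k)+o(1),
\]
uniformly for bounded $p$. Letting $p$ range over the unit sphere about $q_k$ shows that $(v_k)$ is bounded. Moreover, if $v_k\to v$ along a subsequence, then $v\in\partial h(p^*)$ and $c_k\to\ip{p^*}v-h(p^*)=L(v)$ along it.

The function $h$ is strictly convex, so $L$ is $C^1$ near the compact set $\partial h(p^*)$, on which $\nabla L=p^*$. Therefore, uniformly in $v\in\partial h(p^*)$,
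\begin{equation}\label{persp}
(1-\vartheta)L\Big(\frac{v-\zeta}{1-\vartheta}\Big)-L(v)=-\ip{p^*}\zeta+h(p^*)\vartheta+o(\|\zeta\|+|\vartheta|).
\end{equation}

Let $(z_j,t_j)\to(0,0)$ with $r_j=\|z_j\|+|t_j|>0$. Fix a small $\eta>0$, and choose $k=k(j)$ with $\eta/2<r_j/s_k\le\eta$. Every subsequence has a further subsequence along which $(z_j,t_j)/s_k\to(\zeta,\vartheta)$ and $v_k\to v$. Apply \eqref{up} to $(z_j,t_j)$ and $(\gamma(s_k),s_k)$. It shows that the upper limit of $(V(z_j,t_j)-V(0,0))/s_k$ along this subsequence is at most the left side of \eqref{persp}. Consequently
\[
\limsup_{j\to\infty}\frac{V(z_j,t_j)-V(0,0)+\ip{p^*}{z_j}-h(p^*)t_j}{r_j}\le\frac{o(\eta)}\eta .
\]
Letting $\eta\to0$ proves \eqref{taylor}.

\emph{Step 5. Uniformity.} For a translation invariant problem with an added cost, $h$ depends on the base point only through an additive constant. So $d_h$ does not depend on it. The constants in Steps 1--3 can be chosen the same for all base points in a compact set. All the $q_k$ then lie in one compact set $\mathcal K$. In case (P) this follows from \eqref{tail} with $k=0$ and Lemma \ref{dist}(b).

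On $\mathcal K$ the Euclidean distance and $d_h$ are uniformly equivalent. So \eqref{tail} shows that $q_k\to p^*$ uniformly in the base point. Also, \eqref{persp} is uniform for $p^*\in\mathcal K$. Hence Step 4 applies with base points depending on $j$, after passing to a subsequence along which they and the corresponding $p^*$ converge. This is the asserted uniformity.
\end{proof}

\begin{remark}\label{only}
In the proof of \eqref{taylor} in case (P), power growth served only to obtain \eqref{hold} and points $p_k\in\partial L(v_k)$ whose norms grow at most exponentially. Step 4 uses \eqref{up} only for $w$ interior to the domain of $L$, where $\partial L(w)\neq\emptyset$.
\end{remark}

\subsection{Main Results}

\begin{theorem}\label{pos}
Assume (A1)--(A2), with $\omega$ satisfying \eqref{D}. Suppose that $V$ is locally Lipschitz on $\R^n\times[t_0,T)$, and that the Hessian distance of $H(x,\cdot,t)$ is a metric for each $(x,t)$. Then $V$ is an extended solution of \eqref{hjb}.
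\end{theorem}

\begin{proof}
The supremum in \eqref{ham} is always attained. For $\tau<T$, put $s=0$ and then $z=0$ in \eqref{taylor}. For $\tau=T$ take $p^*=0$. A constant control minimizing $F(x,\cdot,T)$ gives $V(x,T-s)\le-sH(x,0,T)+o(s)$ as $s\downarrow0$, which is the required inequality.
\end{proof}

Below, the words ``locally Lipschitz'' and ``locally semiconcave'' refer to $\R^n\times[t_0,T)$. Semiconcavity is meant with a general modulus, as in \cite{CS,Wu}.

\begin{theorem}\label{crit}
Let {\bf OCP} be translation invariant and satisfy (A1), and let $h$ be its Hamiltonian.
\begin{description}
\item[(I)] If $h$ has power growth, the following are equivalent:
\begin{description}
\item[(a)] $d_h$ is a complete metric;
\item[(b)] $V_W$ is locally Lipschitz and locally semiconcave for every $W\in\mathcal D$;
\item[(c)] $V_W$ is an extended solution for every $W\in\mathcal D$.
\end{description}
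\item[(II)] If $h$ is strictly convex, with arbitrary growth, the following are equivalent:
\begin{description}
\item[(a)] $d_h$ is a metric;
\item[(b)] every locally Lipschitz $V_W$ with $W\in\mathcal D$ is locally semiconcave;
\item[(c)] every locally Lipschitz $V_W$ with $W\in\mathcal D$ is an extended solution.
\end{description}
\end{description}
In both parts, (b) and (c) are false if $\mathcal D$ is replaced by any class $C^\omega$ violating \eqref{D}.
\end{theorem}

\begin{proof}
Assume (a), in either part. Proposition \ref{super} applies, and (c) follows as in Theorem \ref{pos}. On compact sets \eqref{taylor} holds uniformly and with bounded $p^*$, which gives local Lipschitz continuity. Now apply \eqref{taylor} at a convex combination of two points, once toward each of them, and take the same convex combination of the two inequalities. The linear terms cancel, and we obtain semiconcavity. This proves (b).

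An empty superdifferential in $x$ is incompatible both with semiconcavity \cite[Section 3.3]{CS} and with being an extended solution. So all the remaining assertions follow from Theorem \ref{neg} and, in part (II), Proposition \ref{lip}.
\end{proof}

\begin{corollary}\label{lipcor}
In Theorem \ref{crit}(I), suppose that $d_h$ is a metric, for instance that $h\in C^2$ and $D^2h>0$. Then $V_W$ is locally Lipschitz for every $W\in\mathcal D$ if and only if $d_h$ is complete.
\end{corollary}

\begin{proof}
Completeness is sufficient by Theorem \ref{crit}. If $d_h$ is incomplete, Theorem \ref{pos} shows that the value function in Theorem \ref{neg}(b) is not locally Lipschitz.
\end{proof}

\subsection{Examples with unbounded control domain}

Let $n=1$, $U=\R$, $f=u$ and $F=h^*(u)$. In the following three examples $h'(p)-p$ is bounded, and both $h$ and $F$ are strictly convex and $C^1$. We compute $d_h$ by Remark \ref{compute}.

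\vskip 2mm
\noindent{\bf Example 1.} Let $h(p)=p^2/2+\cos p$. Then $h''$ has infinitely many zeros, but $d_h$ is a complete metric. So $V_W$ is an extended solution for all $W\in C^\omega$ exactly when \eqref{D} holds, just as for $h(p)=p^2/2$.

\vskip 2mm
\noindent{\bf Example 2.} Let
\[
h''(p)=\sum_{j\in\mathbb Z}\lambda_j\exp\big(-\pi\lambda_j^2(p-j)^2\big),\qquad\lambda_j=1+j^4 .
\]
Each term has integral $1$. Both $h$ and $F$ are real analytic with positive second derivative. However, $\int_\R\sqrt{h''}\le\sum_j(2/\lambda_j)^{1/2}<\infty$, so $d_h$ is an incomplete metric. For some $W\in\mathcal D$, the function $V_W$ is neither an extended solution nor locally Lipschitz.

\vskip 2mm
\noindent{\bf Example 3.} Let $h'$ be continuous and strictly increasing, with $h'(p+1)=h'(p)+1$ and $h''=0$ a.e. Then $d_h\equiv0$. For some $W\in\mathcal D$, the function $V_W$ is Lipschitz but is not an extended solution.

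\subsection{Examples with compact control domain}

Let $n=1$, $U=[-1,1]$ and $f=u$. For continuous convex $F(u)$ and continuous $W$, optimal controls exist for all initial data.

\vskip 2mm
\noindent{\bf Example 4.} Let $F(u)=-\sqrt{1-u^2}$. Then $h(p)=\sqrt{1+p^2}$, and $d_h$ is an incomplete metric. For some $W\in\mathcal D$ no extended solution exists. So the Lipschitz assumption cannot be removed from Theorem \ref{pos}.

\vskip 2mm
\noindent{\bf Example 5.} Let $F$ be even, with
\[
F''(u)=(1-u^2)^{-2}\big(1-\log(1-u^2)\big)^{-3/2}.
\]
As $\eta\downarrow0$, $F'(1-\eta)$ is comparable to $\eta^{-1}\log^{-3/2}(1/\eta)$. So $F$ is continuous on $[-1,1]$ and $F'$ maps $(-1,1)$ onto $\R$. The integral $\int\sqrt{h''}\,dp=\int\sqrt{F''}\,du$ diverges at both ends, so $d_h$ is a complete metric.

\begin{proposition}
In Example 5, an extended solution exists for every $W\in C^\omega$ if and only if $\omega$ satisfies \eqref{D}.
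\end{proposition}

\begin{proof}
Necessity is Theorem \ref{neg}(a). Assume \eqref{D}. Since $\omega$ is monotone, $\omega(r)=O(\log^{-2}(1/r))$ as $r\downarrow0$. Translate the initial data to $(0,0)$, and let $\gamma$ be an optimal trajectory. It satisfies \eqref{hold} with $\lambda=1$. By Remark \ref{only} and the proof of Theorem \ref{pos}, it suffices to show that $|F'(v_k)|\le C2^k$. This follows from the bound $1-|v_k|\ge c2^{-k}$ with $c>0$. By symmetry we need only bound $\eta(t):=1-\gamma(t)/t$ from below. Note that $t\eta(t)$ is nondecreasing.

First, $\eta(T)>0$. Otherwise $\gamma(t)=t$, and comparison with $(1-\eps)t$ gives $F(1)-F(1-\eps)\le C\omega(\eps)$. This is false for small $\eps$.

Next, compare $\gamma$ with its chord over $[0,t]$, from which it differs by at most $t\eta(t)$. Write $\eta=\eta(t)$ and $\eta'=\eta(t/2)$. Jensen's inequality on the two halves of $[0,t]$ gives
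\[
\tfrac12F(1-\eta')+\tfrac12F(1-2\eta+\eta')-F(1-\eta)\le C\omega(\eta).
\]
If $\eta>0$ is small and $\eta'\le\eta/2$, the left side is at least $c\log^{-3/2}(1/\eta)$, which is impossible. Hence there is $\eta_0>0$ such that $\eta(t)\le\eta_0$ implies $\eta(t/2)\ge\eta(t)/2$.

If $\eta(t/2)<\eta_0<\eta(t)$, choose $t'\in(t/2,t)$ with $\eta(t')=\eta_0$. Then $\eta(t/2)\ge(t'/t)\,\eta(t'/2)\ge\eta_0/4$. So in all cases $\eta(t/2)\ge\min\{\eta(t)/2,\eta_0/4\}$. Iterating from $t=T$ gives the required bound.
\end{proof}

\section{The conclusions}

Under (A1)--(A2), no choice of Lipschitz dynamics and running cost allows Wu's existence theorem to be extended to a class $C^\omega$ of state costs violating \eqref{D}. This bound is attained, even with a compact control domain. Among translation invariant problems with power growth, it is attained exactly when the Hessian distance is a complete metric. Completeness is necessary without any power growth condition. Whether it is also sufficient for every translation invariant problem is left open.

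\end{document}
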